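# The Exact Cost of Solving Inverse Problems with Stochastic Transition Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic transition map samples the denoising posterior of a diffusion model in one call. A main reason to train such a map is to solve other inverse problems without retraining. We determine how many calls this takes when the map is exact, the prior is arbitrary, and the measurement is generated by the model. We give a rejection sampler based on an envelope of the likelihood by isotropic Gaussians, and prove that no adaptive solver does substantially better. For every forward model on a finite signal set, the sampler is optimal up to polynomial factors in cost and accuracy. For additive noise in dimension $d$, the cost is $\exp(dR(D_*)+o(d))$, where $R$ is the rate–distortion function of the noise and $D_*$ is its entropy power. For local measurements of digital images, we obtain the exact exponent and a dichotomy: either one call suffices or exponentially many are needed. Inpainting with $m$ gray levels and a fraction $\alpha$ of visible pixels has exponent $(\alpha(1-\alpha)+o(1))\log m$ per pixel. The lower bounds use neither cryptographic assumptions nor errors in the learned map.

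## 1 Introduction and Motivation

Diffusion models are widely used as priors for inverse problems (Chung et al., 2023; Wang et al., 2023). A classical diffusion model provides the mean of the denoising posterior $p(x_0|x_t)$. Several recent methods instead learn to sample this posterior in one or a few network evaluations (Holderrieth et al., 2026; Potaptchik et al., 2026; Rapakoulias et al., 2026).

Rapakoulias et al. (2026) introduce Stochastic Transition-Map Distillation (STMD) and prove Wasserstein guarantees for the learned kernel. They name inverse problems as a principal application, demonstrate inpainting with a projection heuristic, and leave open the design of a solver suited to the transition map.

Some inverse problems are known to be hard for some diffusion priors (Gupta et al., 2024; Bruna and Han, 2024). Those results do not say what a given forward model costs or which solver is best. We answer both questions for solvers that must work with every prior.

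The answer is simplest for a measurement $Y=X+Z$. Take a ball with the same volume as the typical set of the noise $Z$. The number of calls needed is essentially the number of such balls needed to cover that set. In high dimension this gives

$$
\frac1d\log(\text{number of calls})\;\longrightarrow\; R(D_*),
$$

the rate–distortion function of the noise evaluated at its own entropy power.

Our contributions are the following.

- We give a solver, *envelope sampling*, and prove that it is optimal up to polynomial factors for every forward model on a finite signal set (Theorem 1).
- We prove the covering law above for arbitrary additive noise (Theorem 2). It gives closed-form exponents for well-conditioned linear Gaussian problems (Corollary 1).
- We find the exact exponent of every finite local measurement, including inpainting, pooling and quantization, and determine when it vanishes (Theorem 3 and Corollary 2).

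Below these exponents, a solver can fail completely. There are priors for which an exact posterior sample recovers the signal while the solver's output is far from it.

## 2 Preliminaries

Logarithms are natural, $C$ denotes an absolute constant, and $[u]_+=\max(u,0)$. We write $B_\rho$ for the centered closed ball of radius $\rho$ and $\mathcal N(x;c,D)$ for the Gaussian density with mean $c$ and covariance $DI_d$.

### 2.1 Transition Maps as Gaussian Tilts

Let $p$ be a prior on a compact set $\mathcal X\subset\mathbb R^d$. A *bump* of precision $\lambda\ge0$ is a function

$$
\varphi(x)=\exp\left(a+\langle\theta,x\rangle-\tfrac{\lambda}{2}\|x\|^2\right),\qquad a\in\mathbb R,\ \theta\in\mathbb R^d .
$$

Put $p(\varphi)=\int\varphi\,dp$ and $p_\varphi=\varphi p/p(\varphi)$.

If $x_t=\alpha_tx_0+\sigma_t\epsilon$ with $\epsilon$ standard Gaussian, then $p(\cdot|x_t)=p_\varphi$ with $\lambda=\alpha_t^2/\sigma_t^2$ and $\theta=\alpha_tx_t/\sigma_t^2$. We therefore define a *call* to the transition map as follows: the caller chooses any bump $\varphi$ and receives a fresh exact sample from $p_\varphi$. We include the limiting case $\lambda=0$. An intermediate transition $p(x_{t'}|x_t)$ can be simulated by one call and a Gaussian bridge.

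### 2.2 Inverse Problems and Solvers

A *forward model* is a likelihood $W(y|x)$ with respect to a fixed $\sigma$-finite measure $dy$, which may be counting measure. The signal is $X\sim p$ and the measurement is $Y\sim W(\cdot|X)$.

A *solver* knows $\mathcal X$, $W$ and $Y$, but learns about $p$ only through calls. It may be randomized and adaptive, and its computation is unrestricted. It outputs $\hat X\in\mathcal X$. Its error on $p$ is

$$
\mathrm{err}(p)=\mathbb E_Y\,\mathrm{TV}\big(\mathrm{Law}(\hat X|Y),\,p(\cdot|Y)\big).
$$

Let $N(\delta)$ be the least $N$ such that some solver with at most $N$ calls has $\mathrm{err}(p)\le\delta$ for every prior on $\mathcal X$.

Throughout, $X'$ denotes an exact posterior sample, independent of $X$ given $Y$. Testing against $x\mapsto p(\{x\}|Y)\in[0,1]$ gives

$$
\mathrm{err}(p)\ge \mathbb P(X'=X)-\mathbb P(\hat X=X).\tag{1}
$$

## 3 Envelope Sampling

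### 3.1 The Solver

If $W(y|\cdot)$ is a bump, one call solves the problem. Otherwise we dominate it by a sum of bumps.

**Definition 1.** An *$(M,\delta)$-envelope* is a possibly random function $G(y,x)=\sum_j\varphi_{y,j}(x)$, with at most $M$ bumps for each $y$, such that for every $x\in\mathcal X$,

$$
\mathbb E\int G(y,x)\,dy\le M,\qquad \mathbb P\big(G(Y,x)<W(Y|x)\big)\le\delta .\tag{2}
$$

Here $Y\sim W(\cdot|x)$ is independent of $G$. We write $M(\delta)$ for the least positive integer $M$ for which an envelope exists.

An envelope does not depend on the prior. Its number of bumps controls the cost of preparing a proposal, and its integral controls the number of rejections. These costs add, which is why one number $M$ bounds both.

Preparing the proposal requires the masses $p(\varphi_{y,j})$. We estimate them with a truncated version of the TPA method of Huber and Schott (2010).

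**Algorithm 1: Mass estimation.** *Input:* bump $\varphi$, threshold $\Lambda_0$, repetitions $k$.

1. Set $B=\max_{\mathcal X}\varphi$, $H=\log(B/\varphi)$ and $c=0$.
2. Repeat the following $k$ times, starting each time from $s=0$.
   - Draw $x\sim p_{\varphi^s}$ and $\xi\sim\mathrm{Exp}(1)$. Set $s\leftarrow s+\xi/H(x)$, with $\xi/0=\infty$.
   - If $s>1$, end this repetition. Otherwise increment $c$ and draw again.
3. If $c$ ever exceeds $2k\Lambda_0$, stop and discard $\varphi$. Otherwise return $Be^{-c/k}$.

**Algorithm 2: Envelope sampling.** *Input:* measurement $y$, envelope $G$, accuracy $\delta$.

1. Apply Algorithm 1 to each $\varphi_{y,j}$. Let $G'$ be the sum of the retained bumps.
2. Repeat the following up to $\lceil M/\delta\rceil$ times.
   - Choose a retained bump $\varphi$ with probability proportional to its estimated mass.
   - Draw $x\sim p_\varphi$ and return it with probability $\min\{1,W(y|x)/G'(x)\}$.
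3. If nothing was retained or accepted, return an arbitrary point.

**Proposition 1.** *Let $G$ be an $(M,\delta)$-envelope with $\delta\le1/2$, and let $\Gamma\ge1$ satisfy*

$$
\mathbb E\int\sum_j\max_{\mathcal X}\varphi_{y,j}\,dy\le M\Gamma .\tag{3}
$$

*Take $\Lambda_0=\log(eM\Gamma/\delta)$ and $k=\lceil8\Lambda_0^2/\delta^2\rceil$. Then Algorithm 2 makes at most $CM\Lambda_0^3/\delta^2$ calls and has error at most $6\delta$ for every prior. If $\mathcal X$ is finite, (3) holds with $\Gamma=|\mathcal X|$.*

### 3.2 Complexity Theory

Our first theorem converts any accurate solver into an envelope. The forward model may be nonlinear, non-Gaussian and noninvertible.

**Theorem 1.** *Let $\mathcal X$ be finite, $h=\log_2(6|\mathcal X|)$ and $\delta\le1/2$. For every forward model,*

$$
N(6\delta)\le C\delta^{-2}\big(h+\log(1/\delta)\big)^3M(\delta),
\qquad
M(20h\delta)\le Ch\delta^{-3}\big(N(\delta)+1\big).
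$$

For images with a fixed number of gray levels, $h=O(d)$. At inverse-polynomial accuracy, $N$ and $M$ therefore agree up to polynomial factors and a change of accuracy by a factor $O(d)$.

We next compute the cost for two classes of problems. In both, the lower bound persists for errors close to one.

First let $Y=X+Z$, where $Z$ is independent of $X$ and has density $f$ on $\mathbb R^d$, $d\ge2$. This includes $AX+\eta$ with $A$ invertible, by taking $Z=A^{-1}\eta$. Define

$$
v(r)=(2\pi er^2/d)^{d/2}.
$$

By Stirling's formula, $\mathrm{vol}(B_r)\le v(r)\le2\sqrt d\,\mathrm{vol}(B_r)$. Let $K(r,u)$ be the least number of closed balls of radius $r$ whose union contains $Z$ with probability at least $u$.

**Theorem 2.** *Let $\mathcal X=B_\rho$ and $\delta\le1/12$.*

*(a) Suppose $\mathbb P(f(Z)>1/v(r))\le\delta$. With $K=K(r,1-\delta)$,*

$$
N(12\delta)\le CK\delta^{-2}\big(\log(K/\delta)+d\log(2+4\rho/r)\big)^3 .
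$$

*(b) Suppose $\mathbb P(f(Z)<1/v(r))\le\delta$, $\mathbb P(\|Z\|>b)\le\delta$ and $\rho\ge8r/\delta$. Consider any solver with at most $N$ calls, where*

$$
N+1\le\frac{\delta^3r^2}{48d^{5/2}\rho^2}\,e^{-4db/\rho}\,K(r,\delta).\tag{4}
$$

*Then some prior satisfies*

$$
\mathbb P(X'\ne X)+\mathbb P(\|\hat X-X\|\le r)\le10\delta .
$$

*In particular, the solver's error on that prior is at least $1-10\delta$.*

When $\log f(Z)$ concentrates, the radii in the two parts coincide asymptotically.

**Corollary 1.** *Let $\mathcal X=B_{\rho_d}$ with $\rho_d/\sqrt d\to\infty$ and $\log\rho_d=o(d)$. Consider either of the following cases.*

*(i) The coordinates of $Z$ are i.i.d., with finite variance and finite differential entropy $h_0$. Let $D_*=e^{2h_0}/(2\pi e)$, and let $R$ be the mean-square rate–distortion function of one coordinate.*

*(ii) $Z$ is centered Gaussian. Its covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$, and their empirical law converges to that of a random variable $S$. Let $D_*=\exp(\mathbb E\log S)$. Put $R(D)=0$ for $D\ge\mathbb ES$, and otherwise*

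$$
R(D)=\tfrac12\mathbb E[\log(S/\tau)]_+,\qquad\text{where }\ \mathbb E\min(S,\tau)=D.
$$

*Then, for every fixed $\delta\in(0,1)$,*

$$
\lim_{d\to\infty}\frac1d\log\big(1+N(\delta)\big)=R(D_*).
$$

Our second class has bounded pixels and permits loss of information. Let $\mathcal A$ be a finite subset of a Euclidean space, representing the values of a pixel or a patch. Let $\mathcal X=\mathcal A^n$ and $W(y|x)=\prod_{i=1}^n w(y_i|x_i)$, where $w$ has a finite output alphabet.

For a law $\pi$ on $\mathcal A$, let $(X,Y)$ have law $\pi(x)w(y|x)$. A *test bump* $\Phi$ is a random bump on $\mathcal A$, jointly distributed with $(X,Y)$, that takes finitely many values, all with the same precision. Define

$$
J(X;\Phi)=\min_{\pi'}\mathbb E\log\frac{\Phi(X)}{\pi'(\Phi)},
$$

where $\pi'$ ranges over laws on $\mathcal A$. With $I$ denoting mutual information, put

$$
E(w)=\sup_\pi\ \inf_\Phi\ \Big\{I(X;\Phi|Y)+\big[I(X;Y)-J(X;\Phi)\big]_+\Big\}.\tag{5}
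$$

The first term is the cost of guessing a useful call. The second is the information in the measurement that the call fails to use.

**Theorem 3.** *For every fixed $\delta\in(0,1)$,*

$$
\lim_{n\to\infty}\frac1n\log\big(1+N(\delta)\big)=E(w).
$$

*Moreover, if $0\le E'<E(w)$, there is $\kappa>0$ with the following property. For any sequence of solvers making at most $e^{nE'}$ calls, there are priors under which, with probability tending to one, $X'=X$ while $\hat X$ differs from $X$ in at least $\kappa n$ positions.*

**Corollary 2.** *Exactly one of the following holds.*

1. *There are bumps $\varphi_{\ell,y}$, with precisions $\lambda_\ell$ independent of $y$, such that $\varphi_{\ell,y}\to w(y|\cdot)$ on $\mathcal A$ as $\ell\to\infty$, for every $y$. In this case $N(\delta)\le1$ for all $n$ and all $\delta>0$.*
2. *$E(w)>0$, and exponentially many calls are needed for any fixed error below one.*

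**Solvers based on scores.** Suppose a solver is guaranteed to work whenever each of its $N$ posterior-mean queries is answered within Euclidean error $\varepsilon$. If $\mathcal X\subset B_\rho$, averaging $O(1+\rho^2\varepsilon^{-2}\log(N/\delta))$ calls per query provides such answers with probability at least $1-\delta$. The exponential lower bounds therefore also apply to these solvers whenever $\varepsilon=e^{-o(d)}$.

## 4 Related Literature

**Inverse problems with diffusion priors.** Guidance and projection methods are fast but approximate (Chung et al., 2023; Wang et al., 2023). Particle methods are asymptotically exact (Wu et al., 2023). Plug-and-play samplers use denoising-posterior draws as their access to the prior (Xu and Chi, 2024). Efficient guarantees are available under log-concavity assumptions (Xun et al., 2025). Our results give the cost of a guarantee that holds for all priors.

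**Hardness.** Gupta et al. (2024) prove superpolynomial hardness of posterior sampling for a particular measurement model, assuming one-way functions. Bruna and Han (2024) obtain hardness for anisotropic quadratic tilts from Ising models. Those results concern computation time. We count calls, and in this model obtain unconditional matching bounds for each forward model, on typical measurements. Xun and Price (2026) prove a $\widetilde\Omega(\sqrt d)$ lower bound for unconditional sampling with approximate scores. Like them, we use random codebooks and compare with an oracle from which hidden points have been removed.

**Mixtures of tilts.** The closest algorithmic work is that of Moitra et al. (2026a,b), who combine linear tilts and estimated normalizing constants to handle low-dimensional convex rewards. Algorithm 2 follows the same general plan. What is new is condition (2), which bounds the envelope jointly over measurements, together with the proofs that it determines the optimal cost.

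**Coding theory.** Calling a decoder on perturbed inputs goes back to Chase (1972). Nguyen et al. (2011) use rate–distortion theory to choose such inputs for Reed–Solomon decoders. Our hard priors for additive noise resemble the constellations of Poltyrev (1994), and $J$ is related to mismatched decoding rates (Merhav et al., 1994; Lapidoth, 1996). Here the goal is to sample an entire posterior, and the converse covers every adaptive choice of calls.

## 5 Examples

**Deblurring.** Let $Y=AX+\sigma\epsilon$, where $A$ is a circular convolution whose frequency response $\hat a$ is continuous and nowhere zero. Corollary 1(ii) applies with $S=\sigma^2/|\hat a(\omega)|^2$ at a uniformly random frequency. The exponent does not depend on $\sigma$, and it is positive unless $|\hat a|$ is constant.

**Nearly white noise.** If $S$ takes the values $1\pm\varepsilon$ with equal probability, then

$$
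R(D_*)=\frac14\log\frac{1+\varepsilon}{2\sqrt{1-\varepsilon^2}-1+\varepsilon}=\frac{\varepsilon^2}{4}+O(\varepsilon^3).
$$

There is also a regime of constant cost. Suppose the eigenvalues $s_i\in[1/2,2]$ satisfy $\sum_i(s_i-1)^2=O(1)$. Then $\log(f(Z)/\mathcal N(Z;0,1))$ has bounded mean and variance, so $M\mathcal N(y;x,1)$ is an $(M,\delta)$-envelope with $M$ independent of $d$. A single bump needs no mass estimate, and $\lceil M/\delta\rceil$ calls give error $O(\delta)$.

**Non-Gaussian denoising.** Entropy power is strictly below variance for every non-Gaussian law. Corollary 1(i) therefore gives a positive exponent for Laplace noise, uniform noise and every other non-Gaussian noise it covers.

**Inpainting.** Let $\mathcal A=\{1,\dots,m\}$. Each pixel is shown independently with probability $\alpha\in(0,1)$ and is erased otherwise.

**Corollary 3.** *The inpainting exponent is zero for $m=2$ and positive for every $m\ge3$. For fixed $\alpha$, as $m\to\infty$,*

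$$
E(w)=\alpha(1-\alpha)\log m+O(\log\log m).
$$

For comparison, enumerating the hidden pixels has exponent $(1-\alpha)\log m$. Sampling the prior until the visible pixels match has worst-case exponent $\alpha\log m$. When half the pixels are hidden and $m$ is large, the optimal cost is roughly the square root of either one.

## 6 Conclusions and Limitations

For arbitrary priors, the cost of reusing a stochastic transition map is determined by Gaussian envelopes of the likelihood. Among finite local measurements, only Gaussian denoising and its limits have subexponential cost. A fast guarantee for any other such problem must use structure in the prior or additional access to the model.

The results concern an exact map used as a sampler. We do not analyze learning error in Algorithm 2, and the lower bounds do not cover access to network weights or latent noise. The hard priors have exponentially long descriptions and are not models of natural images. The converse in Theorem 1 is informative only for errors below $1/(20h)$. Corollary 1 assumes a signal range that is large relative to the noise, and Theorem 3 assumes finite alphabets.

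# Supplementary Material

Appendix A proves Proposition 1 and the three theorems. Appendix B proves the corollaries.

## A Proofs of the Main Results

### A.1 Proof of Proposition 1

**Mass estimates.** Fix a bump. Put $z(s)=\int e^{-sH}dp$ and $\Lambda=-\log z(1)=\log(B/p(\varphi))$. From the current value $s$, the next value exceeds $u\ge s$ with probability

$$
\int e^{-(u-s)H}\,dp_{\varphi^s}=z(u)/z(s).
$$

Hence the successive values of $-\log z(s)$ form a unit-rate Poisson process on $[0,\Lambda]$. Without truncation, $c$ is Poisson with mean $k\Lambda$.

If $\Lambda\le3\Lambda_0$, the Poisson tail bound gives

$$
\mathbb P(|c/k-\Lambda|>\delta)\le2e^{-k\delta^2/(8\Lambda_0)}\le\delta/M .
$$

If $\Lambda>3\Lambda_0$, stochastic monotonicity and the same bound show that the bump is discarded with probability at least $1-\delta/M$. Thus, for each $y$ and $G$, the following both hold with probability at least $1-\delta$:

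- every retained mass is estimated within a factor $e^{\pm\delta}$;
- every discarded bump satisfies $p(\varphi)\le e^{-\Lambda_0}\max_{\mathcal X}\varphi$.

Each bump uses at most $k(2\Lambda_0+1)+1$ calls, which gives the stated cost.

**Rejection sampling.** Condition on $y$, $G$ and successful estimates. Let $n_0=\lceil M/\delta\rceil$ and

$$
q=\int W(y|x)\,dp,\qquad a=\int\min\{W(y|x),G'(x)\}\,dp,\qquad g=\int G'\,dp .
$$

Suppose $a>0$. A proposal is accepted with probability at least $e^{-2\delta}a/g$, so all proposals fail with probability at most $e^{2\delta}g/(n_0a)$. The law of an accepted proposal dominates $e^{-2\delta}\min(W,G')p/a$.

Since $a\le q$, both that law and the posterior dominate $e^{-2\delta}\min(W,G')p/q$. The output law and the posterior therefore share mass at least $e^{-2\delta}a/q-g/(n_0q)$, and

$$
\mathrm{TV}\le\frac{q-a}{q}+2\delta+\frac{g}{n_0q}.
$$

This also holds trivially when $a=0$.

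Multiply by $q$, integrate over $y$, and average. By (2) and (3), the first term contributes at most $\delta+e^{-\Lambda_0}M\Gamma\le2\delta$. The last contributes at most $M/n_0\le\delta$. Adding $\delta$ for unsuccessful estimates gives $6\delta$.

Finally, for finite $\mathcal X$ we have $\sum_j\max\varphi_{y,j}\le\sum_xG(y,x)$, which gives (3) with $\Gamma=|\mathcal X|$. ∎

### A.2 A Planting Lemma

All lower bounds use the following construction. Fix laws $\pi,\beta$ on $\mathcal X$, an integer $L\ge1$ and $\omega\in(0,1/2]$. Draw a *code* $X_1,\dots,X_L$ i.i.d. from $\pi$, and set

$$
p=\frac{1-\omega}{L}\sum_{i=1}^L\delta_{X_i}+\omega\beta,\qquad q(y)=\int W(y|x)\,d\pi .\tag{6}
$$

In the *planted experiment*, the signal is $X_1$ and $Y\sim W(\cdot|X_1)$. Averaged over the code, this is the ordinary experiment conditioned on drawing the signal from the code. That event has probability $1-\omega$.

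Let $p^-$ be $p$ with the term $i=1$ deleted and the rest renormalized. A *blind run* executes the solver on input $Y$ but answers its calls using $p^-$. Given $Y$, a blind run is independent of $X_1$.

**Lemma 1.** *In the planted experiment:*

*(a) There is a random variable $S\ge0$ with $\mathbb ES\le2$ such that*

$$
p(\{X_1\}|Y)\ge\frac{W(Y|X_1)}{W(Y|X_1)+Lq(Y)S}.
$$

*(b) The true run can be coupled to a blind run with calls $\varphi_1,\dots,\varphi_N$ so that, given the code, $Y$ and the blind run, they differ with probability at most $\min(1,U)$, where*

$$
U=\sum_{j=1}^N\frac{\varphi_j(X_1)}{\omega L\,\beta(\varphi_j)} .
$$

*Proof.* Part (a) is Bayes' rule with

$$
S=\frac1{Lq(Y)}\sum_{i\ge2}W(Y|X_i)+\frac{\omega}{1-\omega}\,\frac{\int W(Y|x)\,d\beta}{q(Y)}.
$$

Since $Y$ has density $q$ and is independent of $X_2,\dots,X_L$, each of the two terms has mean at most one.

For (b), write $p_\varphi=(1-\epsilon)p^-_\varphi+\epsilon\delta_{X_1}$, where

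$$
\epsilon=\frac{(1-\omega)\varphi(X_1)}{Lp(\varphi)}\le\frac{\varphi(X_1)}{\omega L\beta(\varphi)} .
$$

At each call of the blind run, toss an independent coin with this success probability $\epsilon$. The two runs can be made to agree until the first success. ∎

### A.3 Proof of Theorem 1

The constant bump $G(y,x)=\sum_{x'}W(y|x')$ shows that $M(\delta)\le|\mathcal X|$. The first inequality then follows from Proposition 1.

For the second, take a solver with $N=N(\delta)$ calls. We first construct an envelope that works on average over a given law $\nu$, assuming $\nu(x)\ge1/(3|\mathcal X|)$ for all $x$.

**Construction.** Use (6) with $\pi=\beta=\nu$ and $\omega=1/2$. Let $L$ range over the powers of two in $[1,3|\mathcal X|]$, of which there are at most $h$. Put $\gamma=\delta/12$ and $k=\lceil\gamma^{-1}\log(1/\delta)\rceil$.

For each $L$, draw $X_2,\dots,X_L$ and simulate $k$ conditionally independent blind runs on input $y$. For a run with calls $\varphi_1,\dots,\varphi_N$ and output $\hat x$, add a bump $\varphi_0$ centered at $\hat x$. Choose it so narrow that $\varphi_0(\hat x)/\nu(\varphi_0)\ge1/(2\nu(\hat x))$. Define

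$$
G(y,x)=q(y)\Big(1+\frac4\gamma\sum_{\text{runs}}\sum_{j=0}^N\frac{\varphi_j(x)}{\nu(\varphi_j)}\Big).
$$

Both its number of bumps and $\sum_x\nu(x)\int G(y,x)\,dy$ are at most

$$
M_0=1+4hk(N+1)/\gamma\le Ch\delta^{-3}(N+1).
$$

**Domination.** Draw $X_1\sim\nu$ and $Y\sim W(\cdot|X_1)$, independently of $G$. If $W(Y|X_1)<q(Y)$, the constant term dominates. Otherwise, since $W(y|x)/q(y)\le1/\nu(x)$, one of our values of $L$ satisfies

$$
Lq(Y)\le W(Y|X_1)<2Lq(Y).\tag{7}
$$

Fix $L$, and let $A(x|y)$ be the solver's output probability under the prior (6). For each $y$, the set of $x$ with $A(x|y)<p(x|y)/2$ has posterior mass at most twice the total variation error. Therefore $A(X_1|Y)<p(X_1|Y)/2$ has probability at most $4\delta$ in the planted experiment. Also $\mathbb P(S>2/\delta)\le\delta$.

Outside these two events, (7) and Lemma 1(a) give $p(X_1|Y)\ge\delta/3$, so $A(X_1|Y)\ge2\gamma$. By Lemma 1(b), conditionally on the code and $Y$, each blind run then satisfies

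$$
\mathbb P(U\ge\gamma\ \text{ or }\ \hat x=X_1)\ge\gamma .
$$

If $U\ge\gamma$, that run contributes at least $2Lq(Y)>W(Y|X_1)$ to $G(Y,X_1)$. If $\hat x=X_1$, it contributes at least $q(Y)/\nu(X_1)\ge W(Y|X_1)$. All $k$ runs fail with probability at most $\delta$. Summing over $L$, domination fails with probability at most $6h\delta$.

**Removing the average.** Given any two laws $\pi_1,\pi_2$, take $\nu=(\pi_1+\pi_2+\mathrm{Unif}(\mathcal X))/3$. The first quantity in (2) then has $\pi_1$-average at most $3M_0$. The second has $\pi_2$-average at most $18h\delta$.

Consider all random $G$ with at most $M_0$ bumps for which the quantities in (2) are finite. These quantities, indexed by $x$, form a convex subset of $\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal X}$. Suppose it missed the open set

$$
\{(u,u'):u_x<4M_0,\ u'_x<20h\delta\ \text{ for all }x\}.
$$

A separating functional would have nonnegative coefficients, say $(a_1\pi_1,a_2\pi_2)$ with $a_1+a_2>0$. It would be at least $4a_1M_0+20a_2h\delta$ on the convex set, contradicting the preceding paragraph. Hence $M(20h\delta)\le\lceil4M_0\rceil$. ∎

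### A.4 Proof of Theorem 2

**Part (a).** Let $c_1,\dots,c_K$ be the covering centers, put $D=r^2/d$, and define

$$
G(y,x)=\sum_{j=1}^K\mathcal N(y-x;c_j,D).
$$

Its integral over $y$ is $K$. If $Z=y-x$ lies within distance $r$ of a center, then $G(y,x)\ge1/v(r)$. Thus $G$ is a $(K,2\delta)$-envelope.

To check (3), split the following integral at $\|u\|=2\rho$. Outside that ball, $\|u-x\|\ge\|u\|/2$ for $x\in B_\rho$, so

$$
\int\max_{x\in B_\rho}\mathcal N(u;x,D)\,du\le e^{d/2}(2\rho/r)^d+2^d\le(2+4\rho/r)^d .
$$

Apply Proposition 1.

**Part (b).** Put $\rho_0=\rho/4$ and $V=\mathrm{vol}(B_{\rho_0})$. In (6), let $\pi$ be uniform on $B_{\rho_0}$, and let $\beta$ be the density $\psi=\mathcal N(\cdot;0,\rho_0^2/d)$ conditioned on $B_\rho$. Take $\omega=\delta$ and $L=\lceil\delta V/v(r)\rceil$.

The assumption on $\rho$ gives $V/v(r)\ge(2/\delta)^d/(2\sqrt d)\ge1/\delta$, so $L\le2\delta V/v(r)$. Since $q\le1/V$, Lemma 1(a) yields

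$$
\mathbb P(X'\ne X_1)\le\delta+2Lv(r)/V\le5\delta.\tag{8}
$$

*Step 1: every call has a center.* For any bump, $\varphi\psi$ is proportional to some $\mathcal N(\cdot;c_0,D)$ with $D\le\rho_0^2/d$. Let $c$ be the projection of $c_0$ onto $B_{2\rho_0}$. Then

$$
\varphi(x)\psi(x)\ \propto\ \mathcal N(x;c,D)\exp\big(\langle c_0-c,x-c\rangle/D\big).
$$

The last factor is at most one on $B_{2\rho_0}$. Under $\mathcal N(\cdot;c,D)$, the event that this factor is at least one and $\|x-c\|\le2\rho_0$ has probability at least $3/8$, by symmetry and Markov's inequality. This event lies in $B_\rho$. Hence $\varphi(x)\psi(x)/\beta(\varphi)\le3\mathcal N(x;c,D)$ on $B_{\rho_0}$.

On that ball $\psi\ge1/v(\rho_0)$. Also $\mathcal N(x;c,D)\le1/v(\|x-c\|)$ for every $D$. Consequently,

$$
\frac{\varphi(x)}{\omega L\beta(\varphi)}\le\frac{6\sqrt d}{\delta^2}\Big(\frac r{\|x-c\|}\Big)^d,\qquad x\in B_{\rho_0}.\tag{9}
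$$

*Step 2: replace the call by a random ball.* Let $\tilde c=c+a\zeta$, where $\zeta$ is uniform on the unit sphere. Independently, let $a^2$ be uniform on $\{jr^2/d:j\in\mathbb Z,\ 0\le j\le d\rho^2/r^2\}$. We claim that, for $s=\|x-c\|\le\rho$,

$$
\min\{1,(r/s)^d\}\le8d^2(\rho/r)^2\,\mathbb P(\|x-\tilde c\|\le r).\tag{10}
$$

Each value of $a$ has probability at least $r^2/(2d\rho^2)$. If $s\le r$, use $a=0$. Otherwise use a value with $r^2(1-1/d)\le s^2-a^2\le r^2$. Whenever the angle between $\zeta$ and $x-c$ has cosine at least $a/s$, we have $\|x-\tilde c\|^2\le s^2-a^2\le r^2$.

A spherical cap of angle $\vartheta\le\pi/2$ has normalized area at least $\sin^{d-1}\vartheta/(2d)$, by comparison with its base. Here $\sin\vartheta\ge(r/s)\sqrt{1-1/d}$, so the cap has normalized area at least $(r/s)^d/(4d)$. This proves (10).

*Step 3: no ball is likely to contain the signal.* Put $K=K(r,\delta)$. Starting from $\mathbb R^d$, repeatedly remove a ball of radius $r$ whose remaining noise probability exceeds $1/K$, as long as one exists. There are fewer than $K$ removals, so their total probability is below $\delta$.

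Intersect the remainder with $B_b$ and call the result $\mathcal Z$. Then $\mathbb P(Z\notin\mathcal Z)\le2\delta$, and each ball of radius $r$ meets $\mathcal Z$ in probability at most $1/K$.

The pair $(Y,Z)$ has density $f(z)\mathbf 1\{y-z\in B_{\rho_0}\}/V$. For any random point $\tilde c$ independent of $X_1$ given $Y$, integrating first over $z$ gives

$$
\mathbb P(Z\in\mathcal Z,\ \|X_1-\tilde c\|\le r)\le\frac{\mathrm{vol}(B_{\rho_0+b})}{VK}\le\frac{e^{4db/\rho}}K .\tag{11}
$$

*Step 4: conclusion.* Apply (9)–(11) to each call of the blind run, and (11) to its output. By Lemma 1(b) and (4),

$$
\mathbb P(\|\hat X-X_1\|\le r)\le2\delta+(N+1)\frac{48d^{5/2}\rho^2}{\delta^2r^2}\frac{e^{4db/\rho}}K\le3\delta .
$$

Add (8). Passing from the planted to the ordinary experiment adds at most $2\omega=2\delta$. The resulting sum is at most $10\delta$ on average over the code, and hence for some code. The error bound follows from (1). ∎

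### A.5 Proof of Theorem 3

Write $E=E(w)$, and let $E_\pi$ be the infimum in (5).

**Upper bound.** Fix $\eta>0$ and $\pi$. Choose a test bump with value below $E+\eta$, and denote the joint law by $P$. Define $P(\varphi|x,y)$ arbitrarily, on the same finite set of bumps, where it is undetermined.

Let $\pi^*$ maximize $\mathbb E\log\pi'(\Phi)$, and put

$$
r(\varphi|y)=P(\varphi|y),\qquad b(\varphi,y)=P(\varphi,y)/\pi^*(\varphi).
$$

Differentiating at $\pi^*$ in the direction of a point mass gives

$$
\sum_{\varphi,y}b(\varphi,y)\varphi(x)=\mathbb E\frac{\Phi(x)}{\pi^*(\Phi)}\le1\qquad\text{for every }x\in\mathcal A.\tag{12}
$$

Define

$$
i_1=\log\frac{P(\varphi|x,y)}{r(\varphi|y)},\qquad
i_2=\log\frac{w(y|x)P(\varphi|x,y)}{b(\varphi,y)\varphi(x)}.
$$

Their means are $I(X;\Phi|Y)$ and $I(X;\Phi,Y)-J(X;\Phi)$. The larger mean is exactly the expression in braces in (5).

Mix $r$ slightly with the uniform law, and mix $b$ slightly with a positive constant satisfying (12). Both are now strictly positive, (12) still holds, and both means remain below $E+2\eta$. With these functions fixed, the means are finite linear functions of the input law. They therefore remain below $E+2\eta$ on a neighborhood of $\pi$.

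Extend $P,r,b$ to sequences by products and $i_1,i_2$ by sums. For each measurement $y$, draw $M_0=\lceil e^{n(E+4\eta)}\rceil$ independent sequences $\varphi^j\sim r(\cdot|y)$, and set

$$
G(y,x)=\sum_{j=1}^{M_0}\frac{b(\varphi^j,y)}{r(\varphi^j|y)}\prod_{i=1}^n\varphi^j_i(x_i).
$$

Each summand is a bump, since its factors have the same precision. By (12), $\mathbb E\sum_yG(y,x)\le M_0$ for every $x$.

Suppose the empirical law of $x$ lies in the neighborhood. Put $a=n(E+3\eta)$ and $\mathcal G=\{i_1\le a,\ i_2\le a\}$. Chebyshev's inequality gives $P(\mathcal G|x)=1-O(1/n)$, uniformly in such $x$. Thus $P(\mathcal G|x,Y)\ge1/2$ with probability $1-O(1/n)$. For such a measurement,

$$
\frac{G(y,x)}{W(y|x)}\ge\sum_je^{i_1(\varphi^j)-a}\mathbf 1_{\mathcal G}(\varphi^j).
$$

The summands are independent, lie in $[0,1]$, and have mean $e^{-a}P(\mathcal G|x,y)$. Their sum has mean at least $e^{n\eta}/2$ and variance at most its mean. It is therefore at least one with probability tending to one.

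Cover the simplex by finitely many of these neighborhoods and add the corresponding envelopes. The result is an $(O(e^{n(E+4\eta)}),o(1))$-envelope. Proposition 1 gives the upper bound.

**Lower bound.** We may assume $E>0$. Fix $\pi$ with $E_\pi>E'\ge0$, and let $P(x,y)=\pi(x)w(y|x)$ and $I=I(X;Y)$.

A constant test bump shows $E_\pi\le I$. The test bump $\exp(-\lambda\|\cdot-X\|^2/2)$ has $J\to H(X)$ as $\lambda\to\infty$, which shows $E_\pi\le H(X|Y)$. Thus $I$ and $H(X|Y)$ are positive.

For small $\eta>0$, let $\mathcal S$ consist of the pairs of sequences whose empirical law $\hat P$ satisfies $|\hat P-P|\le\eta P$ entrywise. Its probability under $P^{\otimes n}$ tends to one. For a constant $c$ depending only on $P$, every pair in $\mathcal S$ satisfies

$$
W(y|x)/q(y)\ge e^{n(I-c\eta)},\qquad P(x|y)\le e^{-n(H(X|Y)-c\eta)}.\tag{13}
$$

Here $q$ is the output law for input $\pi^{\otimes n}$, and $P(x|y)=\prod_iP(x_i|y_i)$.

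Use (6) with code law $\pi^{\otimes n}$, $\omega=1/n$ and $L=\lceil e^{n(I-2c\eta)}\rceil$. Let $\beta$ be the average of $(\pi')^{\otimes n}$ over all laws $\pi'$ whose masses are multiples of $1/n$. By Lemma 1(a) and (13), $\mathbb P(X'=X_1)\to1$.

For every law $\pi'$, some law on this grid dominates $(1-|\mathcal A|/n)\pi'$. Hence every bump $\varphi(x)=\prod_i\varphi_i(x_i)$ satisfies

$$
\log\beta(\varphi)\ge\max_{\pi'}\sum_i\log\pi'(\varphi_i)-O(\log n),\tag{14}
$$

uniformly in $\varphi$.

Fix a measurement $y$ and a bump $\varphi$ of precision $\lambda$. We bound

$$
A=\sum_{x:(x,y)\in\mathcal S}P(x|y)\min\Big\{1,\frac{\varphi(x)}{\omega L\beta(\varphi)}\Big\}.
$$

If $A>0$, normalize the summands to a law $Q$. Then

$$
-\log A=D_{\mathrm{KL}}\big(Q\,\|\,P(\cdot|y)\big)+\mathbb E_Q\Big[\log\frac{\omega L\beta(\varphi)}{\varphi(x)}\Big]_+ .
$$

Draw $x\sim Q$ and an independent uniform index $i$. Put $(\tilde X,\tilde Y,\tilde\Phi)=(x_i,y_i,\varphi_i)$. Since $P(\cdot|y)$ is a product law,

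$$
D_{\mathrm{KL}}\big(Q\|P(\cdot|y)\big)\ge\sum_iD_{\mathrm{KL}}\big(Q_i\|P(\cdot|y_i)\big)\ge nI(\tilde X;i|\tilde Y)\ge nI(\tilde X;\tilde\Phi|\tilde Y).
$$

Jensen's inequality and (14) now give

$$
-\tfrac1n\log A\ge I(\tilde X;\tilde\Phi|\tilde Y)+\big[I-J(\tilde X;\tilde\Phi)\big]_+-2c\eta-o(1).\tag{15}
$$

It remains to correct the law $\tilde P$ of $(\tilde X,\tilde Y)$. Since $\tilde P\le(1+\eta)P$, we can write $P=(1-\eta)\tilde P+\eta P_0$ for a law $P_0$. With probability $1-\eta$, use the triple above. Otherwise draw $(X,Y)\sim P_0$ and set $\Phi=\exp(-\lambda\|\cdot-X\|^2/2)$. This defines a test bump for $P$.

Conditioning on which case occurred, and writing $h_2$ for binary entropy, we get

$$
I(X;\Phi|Y)\le I(\tilde X;\tilde\Phi|\tilde Y)+h_2(\eta)+\eta\log|\mathcal A|.
$$

In the second case $\Phi(X)\ge\pi'(\Phi)$ for every $\pi'$. Also $J\le\log|\mathcal A|$ always, by taking $\pi'$ uniform. Hence

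$$
J(X;\Phi)\ge(1-\eta)J(\tilde X;\tilde\Phi)\ge J(\tilde X;\tilde\Phi)-\eta\log|\mathcal A|.
$$

Substituting in (15), uniformly in $y$ and $\varphi$,

$$
-\tfrac1n\log A\ge E_\pi-h_2(\eta)-2\eta\log|\mathcal A|-2c\eta-o(1).
$$

Choose $\eta$ so small that the limit of the right side exceeds $E'$ and $c\eta<H(X|Y)/2$. By Lemma 1(b), a solver with at most $e^{nE'}$ calls agrees with its blind run with probability tending to one.

A Hamming ball of radius $\kappa n$, with $\kappa\le1/2$, contains at most $\exp(n(h_2(\kappa)+\kappa\log|\mathcal A|))$ points. By (13), for sufficiently small $\kappa>0$, the blind output is within that distance of $X_1$ with probability tending to zero. Passing to the ordinary experiment changes probabilities by at most $1/n$. Averaging yields a fixed code for each $n$, and (1) shows that the error tends to one. ∎

## B Proofs of the Corollaries

### B.1 Proof of Corollary 1

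In both cases, $R$ is continuous on $(0,\infty)$ and

$$
\lim_{d\to\infty}\tfrac1d\log K(\sqrt{dD},u)=R(D)\qquad\text{for all }D>0,\ u\in(0,1).\tag{16}
$$

For i.i.d. coordinates with finite variance, (16) is the source coding theorem with its strong converse (Berger, 1971; Kieffer, 1991).

We recall the standard argument for case (ii). Diagonalize the covariance, with eigenvalues $s_i$, and let $D<\mathbb ES$. Put $m_i=\max(s_i,\tau)$ and

$$
\jmath(z)=\tfrac12\sum_i\big(\log(m_i/\tau)+z_i^2/m_i\big).
$$

Then $\jmath(Z)/d\to R(D)+D/(2\tau)$ in probability. Gaussian integration gives, for every center $c$,

$$
\mathbb E\exp\Big(\jmath(Z)-\frac{\|Z-c\|^2}{2\tau}\Big)=\prod_{i:s_i\le\tau}\exp\Big(\frac{c_i^2(s_i-\tau)}{2\tau^2}\Big)\le1 .
$$

Thus, within a fixed set of probability $1-o(1)$, each ball of radius $\sqrt{dD}$ has mass at most $e^{-dR(D)+o(d)}$. This proves the lower bound in (16).

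For the upper bound, write $Z=\hat Z+Z'$ with independent Gaussian coordinates of variances $[s_i-\tau]_+$ and $\min(s_i,\tau)$. Then $\|Z'\|^2/d\to D$, and the information density of $(Z,\hat Z)$ divided by $d$ tends to $R(D)$, both in probability. The random covering argument (Cover and Thomas, 2006, Section 10.5) gives $e^{d(R(D)+\eta)}$ balls of radius $\sqrt{d(D+\eta)}$ with total probability $1-o(1)$. Continuity and monotonicity complete (16).

Finally, in both cases $-d^{-1}\log f(Z)\to\frac12\log(2\pi eD_*)$ in probability. For fixed $\eta\in(0,D_*)$ and large $d$, Theorem 2(a) applies with $r^2=d(D_*-\eta)$. Theorem 2(b) applies with $r^2=d(D_*+\eta)$ and $b=O(\sqrt d)$. In each part, take the accuracy parameter to be a sufficiently small constant. All factors other than the covering numbers are $e^{o(d)}$. Apply (16) and let $\eta\to0$. ∎

### B.2 Proof of Corollary 2

Suppose the bumps in case 1 exist. For fixed $n$, their products $\varphi_y$ converge to $W(y|\cdot)$ uniformly over the finite set of pairs $(x,y)$. One call with $\varphi_y$ has error at most

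$$
\sum_y\int|W(y|x)-\varphi_y(x)|\,dp,
$$

which tends to zero uniformly in $p$. Hence $N(\delta)\le1$, and $E(w)=0$ by Theorem 3.

Conversely, suppose $E(w)=0$ and take $\pi$ uniform. Choosing $\pi'=\pi$ in the definition of $J$ shows that the value of a test bump in (5) is at least each of

$$
\mathbb E D_{\mathrm{KL}}(P_{X|Y,\Phi}\|P_{X|Y})
\qquad\text{and}\qquad
\mathbb E D_{\mathrm{KL}}(P_{X|Y,\Phi}\|\pi_\Phi).
$$

Along a minimizing sequence, Pinsker's inequality gives $\mathbb E\|\pi_\Phi-P_{X|Y}\|_1\to0$. For each possible output $y$, we can therefore select a value $\varphi_{\ell,y}$ of the $\ell$-th test bump with $\pi_{\varphi_{\ell,y}}\to P_{X|Y=y}$. Since $\pi$ is uniform, rescaling these bumps gives case 1. Outputs that never occur are handled by multiples tending to zero. ∎

### B.3 Proof of Corollary 3

For $m=2$, every nonnegative function on $\mathcal A$ is a limit of bumps of precision zero. For $m\ge3$, every bump satisfies $\varphi(1)\varphi(3)/\varphi(2)^2=e^{-\lambda}$. Approximating the constant likelihood of an erasure forces $\lambda\to0$, while approximating the indicator of $2$ forces $\lambda\to\infty$. Corollary 2 gives the first assertion.

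**Upper bound.** For any $b\ge0$ with $\sum_{\varphi,y}b(\varphi,y)\varphi(x)\le1$ for all $x$, Jensen's inequality gives $\mathbb E\log(b(\Phi,Y)\pi'(\Phi)/P(\Phi,Y))\le0$ for every $\pi'$. Hence

$$
I(X;\Phi,Y)-J(X;\Phi)\le\mathbb E\log\frac{P(\Phi,Y|X)}{b(\Phi,Y)\Phi(X)}\le\mathbb E\log\frac1{b(\Phi,Y)\Phi(X)}.\tag{17}
$$

Let $s=m^{1-\alpha}$ and $\Phi(x)=\exp(-(x-c)^2/(2s^2))$. Take $c=Y$ for a visible pixel. For an erased pixel, take $c$ to be a point of $s\mathbb Z$ nearest to $X$. Assign $b=1/(8s)$ to pairs of the first kind and $b=1/8$ to pairs of the second kind. The Gaussian sums over $\mathbb Z$ and $s\mathbb Z$ are at most $4s$ and $4$, so this choice is admissible.

Since $\Phi(X)\ge e^{-1/8}$, the right side of (17) is at most $\alpha\log s+O(1)$. Also $I(X;\Phi|Y)\le(1-\alpha)\log(m/s+2)$. Both bounds equal $\alpha(1-\alpha)\log m+O(1)$, for every $\pi$.

**Lower bound.** Take $\pi$ uniform, so that $I(X;Y)=\alpha\log m$. Consider a test bump of precision $\lambda$, and put $s=\min\{m,\max(1,\lambda^{-1/2})\}$. If $J\le0$, its value is at least $\alpha\log m$, so assume $J>0$. We use twice that

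$$
J\le\log m+\mathbb E\log\pi_\Phi(X).
$$

From any $x$, in one of the two directions, $\varphi(x\pm j)\ge\varphi(x)e^{-\lambda j^2/2}$ for all $j\ge0$. Summing over $0\le j<\min(s,x,m+1-x)$ gives

$$
\pi_\varphi(x)\le\frac{\sqrt e}{\min(s,x,m+1-x)}\le\frac{\sqrt e\,m}{s\min(x,m+1-x)}.
$$

Averaging over uniform $x$ yields $J\le\log(m/s)+O(1)$.

Next let $u$ be the distance from $X$ to a maximizer of $\Phi$ on $\mathcal A$. The second difference of $\log\Phi$ is $-\lambda$, so $\log\pi_\Phi(X)\le-\lambda u(u-1)/2$. Thus $J>0$ implies $\lambda\,\mathbb E[u(u-1)]\le2\log m$. If $s<m$, then $\lambda^{-1}\le s^2$, and if $s=m$, then $u\le s$. In either case $\mathbb E[u^2\mid\text{erased}]=O(s^2\log m)$.

An integer variable with second moment $\sigma^2$ has entropy at most $\frac12\log(1+\sigma^2)+O(1)$. Therefore $H(X|\Phi,\text{erased})\le\log s+O(\log\log m)$, and

$$
I(X;\Phi|Y)\ge(1-\alpha)\log(m/s)-O(\log\log m).
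$$

Using $[z]_+\ge(1-\alpha)z$, the value in (5) is at least

$$
I(X;\Phi|Y)+(1-\alpha)(\alpha\log m-J)\ge\alpha(1-\alpha)\log m-O(\log\log m).\qquad∎
$$
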